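\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\prt{\mathrm{par}}

\title{Online Cuts and Partitions in the Best Vertex Order:\\ Universal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Banerjee and Ding proposed to classify online graph problems by whether some deterministic algorithm solves every instance optimally under at least one arrival order of the vertices. They proved that $\mathsf{MinCut}$ and $\mathsf{MaxCut}$ have this property. We show that for cuts and partitions the property has almost nothing to do with the objective function.

1) A single polynomial time online algorithm outputs any prescribed cut of any weighted graph under a suitable order, unless all pairs of vertices have the same weight. A cut problem has the property if and only if it has it on these exceptional graphs.

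2) A single polynomial time online algorithm outputs, under a suitable order, any prescribed partition of a sufficiently large simple $n$-vertex graph into $q\ge2$ blocks, provided that at least $C\log p(n,q)/\log n$ vertices lie outside a largest class of twins. Here $C$ is an absolute constant and $p(n,q)$ counts the partitions of the integer $n$ into at most $q$ parts. The threshold is $O(\sqrt n/\log n)$ for all $q$. Up to the value of $C$ it is necessary, on every graph, for obtaining all partitions with $2$ to $q$ blocks.
\end{abstract}

\tableofcontents

\section{Introduction}
We study what an online algorithm can achieve when the vertices arrive in the most favorable order. Section~\ref{sec:cuts} answers this for cuts. Section~\ref{sec:part} answers it, up to a constant factor, for partitions of large simple graphs into any number of blocks. Section~\ref{sec:subsets} treats vertex subsets and dominating sets.

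\subsection{The Best Order Model}
The vertices of a graph $G$ arrive in an order $\pi=(v_1,\ldots,v_n)$. When $v_i$ arrives, a deterministic algorithm $\mathbf A$ sees its edges to $v_1,\ldots,v_{i-1}$ and makes an irrevocable decision about it. The vertices carry no names, and $n$ is not known in advance. Competitive analysis judges $\mathbf A$ by the worst $\pi$, and the random order model by the average over $\pi$.

Neither measure says much about $\mathsf{MinCut}$. Banerjee and Ding \cite{BD} showed that its ratio on connected graphs is linear in $n$ under both. They also showed that an optimal algorithm needs $n-5$ bits of advice under the worst order. To tell such problems apart, they proposed to look at the best order. We say that a problem has the \emph{best order property} if some online algorithm finds an optimal solution of every instance under at least one order. They proved that $\mathsf{MinCut}$ and $\mathsf{MaxCut}$ have the property and that the minimum dominating set problem $\mathsf{MinDom}$ does not. They read this as a structural difference between the problems and suggested classifying problems accordingly.

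Their proofs for the two cut problems are exchange arguments, which use the optimality of the cut throughout. We show that optimality is not needed for the existence of an algorithm. Unless the graph is extremely symmetric, the order alone can dictate the whole solution to an algorithm that does not know which problem it is solving.

\subsection{Cuts}
Call a weighted graph \emph{uniform} if all pairs of vertices have the same weight. The uniform simple graphs are the complete and the edgeless ones. All orders of a uniform graph look alike, so there the order is of no help.

This is the only obstruction. One algorithm outputs every cut of every nonuniform graph under a suitable order, and its behavior on uniform graphs can be prescribed (Theorem~\ref{thm:cuts}). There are no exceptions among small graphs. The classification of cut problems follows: such a problem has the best order property exactly when it has it on uniform graphs (Corollary~\ref{cor:class}). Sparsest cut and edge expansion are examples.

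\subsection{Partitions}
Clustering problems allow $n^{(1-o(1))n}$ solutions, which is close to the number of orders. Symmetries of the graph make many orders indistinguishable. In addition, any vertex that is used to carry information must itself be placed correctly on arrival.

The relevant parameter turns out to be $r(G)$, the number of vertices outside a largest class of twins. Let $p(n,q)$ be the number of partitions of the integer $n$ into at most $q$ parts, and put
$$t(n,q)=\frac{\log p(n,q)}{\log n}.$$
We give one algorithm that, on every sufficiently large simple graph with $r(G)\ge 10^8\,t(n,q)$, outputs every partition into $2$ to $q$ blocks under a suitable order (Theorem~\ref{thm:upper}). It knows neither $n$ nor $q$. If $r(G)<t(n,q)/2$ then no algorithm can do this, even one designed for $G$ (Theorem~\ref{thm:lower}). In particular, our algorithm obtains all partitions with at least two blocks on every large twin-free graph. For fixed $q$, on large graphs with $r(G)\ge 24q+60$, a finite state algorithm suffices (Theorem~\ref{thm:finite}).

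Our algorithms are not greedy, and they give no guarantee on the objective under other orders. So they do not replace the theorems of \cite{BD} on one particular greedy rule. They show that a classification by best orders must restrict the algorithm if it is to reflect the objective function.

\section{Results for Cuts}\label{sec:cuts}
\subsection{Problem Definition and Notations}
A \emph{weighted graph} has a weight $w(u,v)\ge0$ on each pair of distinct vertices, with $0$ standing for a missing edge. It is \emph{simple} if all weights are $0$ or $1$. A \emph{partition} of $G$ is an unordered collection of disjoint nonempty \emph{blocks} covering $V(G)$. A \emph{cut} is a partition with two blocks, called its \emph{sides}. We write $X+v$ and $X-v$ for adding and deleting a vertex. Logarithms are to base $2$.

An \emph{online algorithm} is a function which, given the matrix $(w(v_a,v_b))_{a,b\le i}$, puts $v_i$ into an existing block or a new one. Running time is restricted only where we say so. A \emph{cut algorithm} outputs a cut under every order of every graph with at least two vertices. Thus it separates $v_1$ from $v_2$ and never opens a third block. A partition of $G$ is \emph{reachable} for $\mathbf A$ if $\mathbf A$ outputs it under some order of $V(G)$.

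A \emph{cut problem} assigns to each graph with at least two vertices a nonempty set of \emph{optimal} cuts, in a way that respects isomorphisms. It has the best order property if for some cut algorithm every such graph has a reachable optimal cut.

\subsection{Related Work}
The closest work is \cite{BD}. The other results on best orders that we know also concern particular problems or particular rules. It is folklore that First-Fit colors every graph optimally under some order. Caragiannis and Rathi \cite{CR} study the best order in which to let selfish agents act. Das Sarma, Lipton and Nanongkai \cite{DLN} let a prover order a stream for a verifier with little memory. Priority algorithms \cite{BNR,BBLP} choose the order themselves, without seeing the rest of the input. In the advice model \cite{BFKLM} the helper knows the input but does not control the order.

Two ideas used below come from elsewhere. The induction step of Theorem~\ref{thm:cuts} is a hat guessing game \cite{BHKL}: each vertex sees the sides of all the others, and at least one must guess its own side. Strategies for such games are orientations of a cube, as in the one-inclusion method \cite{HLW}. Our players are anonymous and have to break the symmetry using the graph. Section~\ref{sec:part} stores a message in the order of an unordered object, an idea also used in graph compression \cite{KSZMT}. Here the message has to describe its own carriers before they are placed.

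\subsection{A Universal Algorithm}

\begin{theorem}\label{thm:cuts}
For every cut algorithm $\mathbf B$ there is a cut algorithm $\mathbf A$ such that\\
\indent (i) $\mathbf A$ agrees with $\mathbf B$ on uniform graphs, and\\
\indent (ii) every cut of every nonuniform weighted graph is reachable for $\mathbf A$.\\
If $\mathbf B$ runs in polynomial time then so does $\mathbf A$, and an order reaching a given cut can be found in polynomial time.
\end{theorem}

The algorithm uses two notions, neither of which depends on the order. Let $H$ be a nonuniform graph on $n$ vertices, so $n\ge3$.

\paragraph{Critical vertices.} A vertex $z$ is \emph{critical} if $H-z$ is uniform. If $n=3$ then all vertices are critical. If $n\ge4$ and $z,z'$ are critical, then $H-z$ and $H-z'$ share a pair, so all pairs other than $zz'$ have the same weight. A third critical vertex would make $H$ uniform. Hence there are at most two when $n\ge 4$.

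If $z$ is critical, let $m(H)$ be the size of the smaller side produced by $\mathbf B$ on $H-z$. This does not depend on $z$ or on the order, and $1\le m(H)\le (n-1)/2$.

\paragraph{Marked pairs.} Color the pairs of maximum weight red and the others blue. If every vertex lies in a red pair, let $\Gamma$ be the red graph. Otherwise some vertex lies only in blue pairs, and we let $\Gamma$ be the blue graph. In both cases $\Gamma$ has no isolated vertex and is not complete. Call a vertex \emph{full} if it is adjacent in $\Gamma$ to all others. A pair is \emph{marked} if it is an edge of $\Gamma$ with at least one end that is not full. Then:

(M1) Every vertex lies in a marked pair.

(M2) Every marked pair lies in a triple that contains an unmarked pair.

\noindent For (M1), a full vertex is adjacent to a vertex that is not full, and any other vertex can use any of its edges. For (M2), add a non-neighbor of an end that is not full.

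A set $X\not\ni v$ is \emph{closed} to $v$ in two situations: $|X|=1$ and $X+v$ is marked; or $X$ is a marked pair and $X+v$ contains an unmarked pair.

\begin{algorithm}[h!]
\caption{One step of the universal cut algorithm $\mathbf A$}
\begin{algorithmic}[1]
\STATE {\bf Input:} The revealed graph $H$ on $v_1,\ldots,v_n$, where $v=v_n$ is new, and the sides of $H-v$. Ties are resolved in favor of the side of $v_1$.
\IF{$H$ is uniform}
\STATE Place $v$ as $\mathbf B$ does.
\ELSIF{$v$ is critical}
\STATE (R1) Put $v$ in the smaller side.
\ELSIF{$H$ has a critical vertex}
\STATE (R2) Let $Z$ be the smallest side containing a critical vertex. Put $v$ in $Z$ if $|Z|>m(H)$, and in the other side otherwise.
\ELSIF{$n=4$}
\STATE (R3) Put $v$ with $v_1$ if $w(v_1,v)>w(v_3,v)$, and with $v_2$ otherwise.
\ELSIF{the sides have different sizes}
\STATE (R4) Put $v$ in the larger side if the smaller is closed to $v$, and in the smaller side otherwise.
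\ELSE
\STATE (R5) Prefer a side that is an unmarked pair. If there is none, prefer a side that is not closed to $v$.
\ENDIF
\end{algorithmic}
\label{alg:cuts}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Let $\mathbf A$ be Algorithm~\ref{alg:cuts}. Part (i) is immediate. We prove (ii) by induction on $n$. Let $\{X,Y\}$ be a cut of a nonuniform graph $H$ on $n$ vertices.

Call a vertex $v$ \emph{good} if $H-v$ is nonuniform, $v$ is not alone in its side, and $\mathbf A$ puts $v$ in its correct side when $v$ arrives last and all other vertices are placed correctly. If there is a good vertex $v$, we order $H-v$ by induction and append $v$. In each case we find a good vertex or give the order directly.

\paragraph{Case 1:} [$H$ has a critical vertex.] Write $m=m(H)$. Suppose first that some side $Z$ has size $m+1$ and contains a critical vertex $z$. This always happens if $n=3$. All orders of $H-z$ look alike, so we can put the vertices of $Z-z$ at the positions which $\mathbf B$ assigns to its smaller side (to the side of $v_1$, in a tie). Then $z$ arrives last and (R1) places it correctly.

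Otherwise $n\ge4$, and there are at most two critical vertices. Let $Z$ be a smallest side containing a critical vertex.

If $|Z|\ge m+2$, then $Z$ has a noncritical vertex $v$. In $H-v$ the set $Z-v$ is the unique smallest side containing a critical vertex of $H$, and $|Z-v|>m$. So $v$ is good by (R2).

If $|Z|\le m$, then the other side $Z'$ has at least $n-m\ge\max(3,m+1)$ vertices. Choose a noncritical $v\in Z'$. If $Z'$ contains a critical vertex then $|Z'|\ne m+1$, so $|Z'-v|>m\ge|Z|$. Hence (R2) selects $Z$ and sends $v$ to the other side. So $v$ is good.

\paragraph{Case 2:} [No critical vertex, $n=4$.] Every triple is nonuniform, so (R1) puts $v_3$ with $v_1$ under every order.

If $|X|=1$, let $v_2$ be its vertex. The triple $Y$ contains two pairs of different weights, and we name its vertices so that $w(v_1,v_4)>w(v_3,v_4)$. If $|X|=2$, let $X=\{v_2,v_4\}$ and name the vertices of $Y$ so that $w(v_1,v_4)\le w(v_3,v_4)$. In both cases (R3) completes the cut.

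\paragraph{Case 3:} [No critical vertex, $n\ge5$.] Every $H-v$ is nonuniform. Assume $|X|\le|Y|$. In the first four situations below, $v$ is good by (R4).
\begin{enumerate}
\item $|X|=1$. By (M1) choose $v\in Y$ with $X+v$ marked. Then $X$ is closed to $v$.
\item $X$ is an unmarked pair, or $|X|\ge4$. Choose any $v\in X$. Then $X-v$ is not closed to $v$.
\item $|X|=3$. If $X$ contains an unmarked pair, let $v$ be its third vertex. Otherwise choose any $v\in X$. Again $X-v$ is not closed to $v$.
\item $X$ is a marked pair and $n\ge6$. By (M2) choose $v\in Y$ to which $X$ is closed. Here $|Y-v|>|X|$.
\end{enumerate}
It remains that $X$ is a marked pair and $n=5$. If $Y$ contains an unmarked pair, the third vertex of $Y$ is good by (R5). Otherwise use (M2) to choose $v\in Y$ to which $X$ is closed. Both $X$ and $Y-v$ are marked, and $Y-v$ is not closed to $v$. So $v$ is good by (R5).

\medskip
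This proves (ii). The rules and the choices above take polynomial time, apart from running $\mathbf B$ on uniform graphs.
\end{proof}

\subsection{Classification of Cut Problems}

\begin{corollary}\label{cor:class}
A cut problem on weighted graphs has the best order property if and only if for every $c\ge0$ there is a sequence $(a_n,b_n)_{n\ge2}$ such that\\
\indent (i) $(a_2,b_2)=(1,1)$, and each later pair arises from the previous one by adding $1$ to one coordinate, and\\
\indent (ii) the cuts with sides of sizes $a_n,b_n$ are optimal in the uniform $n$-vertex graph of weight $c$.\\
For problems on simple graphs the same holds with $c\in\{0,1\}$.
\end{corollary}

\begin{proof}
On the uniform graphs of weight $c$, a cut algorithm is the same thing as a sequence satisfying (i). This gives necessity. Conversely, the sequences define $\mathbf B$ on uniform graphs, and Theorem~\ref{thm:cuts} extends it to an algorithm that reaches all cuts of all other graphs.
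\end{proof}

The sequence $(1,n-1)$ works for $\mathsf{MinCut}$ and for the sparsest cut objective $w(X,Y)/(|X||Y|)$. The balanced sequence works for $\mathsf{MaxCut}$ and for the edge expansion $w(X,Y)/\min(|X|,|Y|)$. A problem without the property is to find a minimum cut when $n$ is odd and a maximum cut when $n$ is even.

\section{Results for Arbitrary Partitions}\label{sec:part}
All graphs in this section are simple. A vertex $s\notin\{u,u'\}$ \emph{separates} $u$ and $u'$ if it is adjacent to exactly one of them. Two vertices are \emph{twins} if no vertex separates them, that is, if exchanging them is an automorphism. This is an equivalence relation, and $r=r(G)$ is $n$ minus the size of a largest class.

We use the following estimates for $2\le q\le n$ and $n\ge4$:
\begin{equation}\label{eq:p}
\sqrt n\le p(n,q)\le 2^{4\sqrt n},\qquad\text{and}\qquad p(n,q)\ge 2^{\lfloor\sqrt n\rfloor-1}\ \text{ if } q\ge\sqrt n.
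\end{equation}
The first holds because $p(n,2)=\lfloor n/2\rfloor+1$. The second follows from the classical bound $p(n,n)<e^{\pi\sqrt{2n/3}}$ \cite[Chapter 14]{Apostol}. For the third, complete any subset of $\{1,\ldots,\lfloor\sqrt n\rfloor-1\}$ with one larger part. In particular $t(n,n)=\Theta(\sqrt n/\log n)$.

\begin{theorem}[Upper bound]\label{thm:upper}
There are an absolute constant $n_0$ and a polynomial time online algorithm $\mathbf U$ with the following property. If $G$ is a simple graph on $n\ge n_0$ vertices and $r(G)\ge10^8\,t(n,q)$, then every partition of $G$ with at least $2$ and at most $q$ blocks is reachable for $\mathbf U$.
\end{theorem}

We have not optimized the constants, and our $n_0$ is very large. The dependence on $n$ and $q$ is optimal on every graph.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $G$ have $n\ge4$ vertices and let $2\le q\le n$. Suppose every partition of $G$ with $2$ to $q$ blocks is reachable for some online algorithm, which may depend on $G$. Then $n^{r(G)}\ge p(n,q)-1$, and hence $r(G)\ge t(n,q)/2$.
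\end{theorem}

\begin{proof}
Permuting the largest twin class does not change what the algorithm sees. So the positions of the other $r$ vertices determine the multiset of block sizes in the output. There are at most $n^r$ choices of positions, and $p(n,q)-1\ge\sqrt{p(n,q)}$ multisets must occur.
\end{proof}

The proof of Theorem~\ref{thm:upper} rests on a simple observation. If the blocks arrive one after another, the algorithm only needs to know their sizes, which take $O(t\log n)$ bits. We convey these bits through the positions of $O(t)$ recognizable vertices, called markers. To recognize the markers and place them correctly, the algorithm needs a shorter message beforehand, which is conveyed by fewer markers. Repeating this leads to a very short message, which is sent in unary.

\subsection{Forks and Parities}
A \emph{fork} $(s;u,u')$ consists of a \emph{stem} $s$ and two \emph{tips} $u,u'$ separated by $s$. A \emph{fork system} is a set of forks whose tips are all distinct and in which no stem is a tip. Different forks may share a stem.

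\begin{lemma}\label{lem:forks}
$G$ has a fork system of size at least $r/6$. Moreover, given six disjoint vertex sets and a set $T$ of five vertices, there is a fork system of size at least $r/12-5$ that avoids one of the six sets entirely and has no tip in $T$.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint pairs of non-twins. The uncovered vertices are pairwise twins, so there are at least $r/2$ pairs. Choose a stem for each pair, and join the pair to the pair containing its stem, if there is one. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colorable. A largest color class gives the system.

Each fork meets at most three of the six sets, so one set is avoided by at least half of the forks. At most five forks have a tip in $T$.
\end{proof}

For $v\notin W$ let $\prt_W(v)$ be the parity of the number of neighbors of $v$ in $W$. We say that $W$ \emph{splits} a fork if $\prt_W$ differs on its tips.

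\begin{lemma}\label{lem:parity}
In a system of $2m$ forks, some set $W$ of stems splits at least $m$ forks. Each split fork can be given a new stem in $W$.
\end{lemma}

\begin{proof}
A fork is split exactly when an odd number of vertices of $W$ separate its tips. For a uniformly random set of stems this has probability $1/2$. Both statements follow.
\end{proof}

\subsection{The First Vertices}
The first vertices must be placed before any message has been read. We use the following \emph{opening rule}. The vertices $v_1$ and $v_2$ go to different blocks.
\begin{itemize}
\item If $w(v_1,v_2)=w(v_1,v_3)$, we are in the \emph{large mode}. Both $v_3$ and $v_4$ join $v_2$.
\item Otherwise we are in the \emph{small mode}. If $w(v_2,v_1)=w(v_2,v_3)$ then $v_3$ joins $v_1$, and if not then $v_3$ opens a new block. The vertex $v_4$ opens a new block.
\end{itemize}
Let $S=\{v_1,\ldots,v_4\}$. The \emph{type} of a vertex outside $S$ is its set of neighbors in $S$. The \emph{run} is the maximal sequence $v_5,v_6,\ldots$ of vertices of one type. In the large mode all vertices of the run join $v_2$. In the small mode each opens a new block.

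Given a partition, we call $(v_1,\ldots,v_4)$ a \emph{seed} if the opening rule groups these four vertices as the partition does, and at least two types occur outside $S$.

\begin{lemma}\label{lem:seed}
Consider a partition with at least two blocks.\\
\indent (i) If a block $X$ has at least $6$ vertices and there is a fork system of size $2$, then there is a seed in the large mode with $v_2\in X$.\\
\indent (ii) If there are at least $70$ blocks, all of size at most $m$, and there is a fork system of size greater than $3m$, then there is a seed in the small mode.
\end{lemma}

\begin{proof}
(i) Fix $y\notin X$ and a fork $(s;u,u')$ whose tips differ from $y$. If $s\notin X$ put $v_1=s$. Otherwise put $v_1=y$ and $v_4=s$. Among three vertices of $X\setminus\{s,u,u'\}$, two have the same adjacency to $v_1$. Call them $v_2,v_3$, and use the third as $v_4$ if needed. The tips $u,u'$ have different types.

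(ii) We first find vertices $a,b,c$ such that $w(a,b)=w(a,c)\ne w(b,c)$ and the block of $a$ contains neither $b$ nor $c$. By Ramsey's theorem, any $\binom84=70$ vertices contain a clique or an independent set of size five. Take such a set with its vertices in distinct blocks. By complementing we may assume it is independent.

Since there is a fork, there is an edge $yy'$. At least three of the five vertices lie outside the blocks of $y$ and $y'$. If one of these is adjacent to neither $y$ nor $y'$, take it as $a$ and let $\{b,c\}=\{y,y'\}$. Otherwise two of them, $b$ and $c$, are adjacent to the same end $a$ of the edge.

If $b$ and $c$ share a block, let $(v_1,v_2,v_3)=(b,a,c)$. Otherwise let it be $(b,c,a)$. The opening rule enters the small mode and groups these vertices correctly.

Let $Z$ be the union of their blocks. As $|Z|\le3m$, some fork $(s;u,u')$ has both tips outside $Z$. If $s\notin Z$, put $v_4=s$. Otherwise choose $x\notin Z\cup\{u,u'\}$. If $s\in\{v_1,v_2,v_3\}$, or if $x$ separates $u$ and $u'$, put $v_4=x$. In these cases $u,u'$ have different types. In the remaining case $s$ separates $u,u'$ and $x$ does not, so one of $u,u'$ separates $s$ and $x$. Take it as $v_4$; then $s,x$ have different types. In every case $v_4\notin Z$.
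\end{proof}

\subsection{Proof of the Upper Bound}
Fix $G$ and the target partition. Since $p(n,q)$ increases with $q$, we may assume that there are exactly $q$ blocks. Write $t=t(n,q)$. All estimates below are for sufficiently large $n$, uniformly in $G$ and $q$. Put
$$g=\lfloor(\log n)/20\rfloor,\qquad h=6g,\qquad k_j=2^{10j}\quad(j\ge0).$$
Let $J\ge1$ be the least index with $k_J\ge1000\,t$, and let $k=k_J$. By \eqref{eq:p} we have $1/2\le t\le4\sqrt n/\log n$. Hence
\begin{equation}\label{eq:par}
k\le2^{20}t,\qquad 2k\le\sqrt n,\qquad r/12-5\ge4k,\qquad \tfrac14\log n\le h\le0.3\log n.
\end{equation}
We construct the order in five steps and then describe the algorithm.

\paragraph{Step 1: the seed and a reserve.} Suppose some block $X$ has at least $n^{0.1}$ vertices. Take a seed from Lemma~\ref{lem:seed}(i), and let the \emph{pool} be $X\setminus S$.

Otherwise $q>n^{0.9}$, so $r\ge t\ge n^{0.4}$ by \eqref{eq:p}. By Lemma~\ref{lem:forks} we may take a seed from Lemma~\ref{lem:seed}(ii). Let the pool consist of one vertex from each block that misses $S$.

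Let $\tau$ be the most common of the $16$ types in the pool. Choose $z\notin S$ whose type is not $\tau$, and put $T=S+z$. Since $2^g\le n^{0.05}$, the pool contains six disjoint sets of $2^{g+1}$ vertices of type $\tau$. In the small mode we choose them outside the block of $z$.

For such a set $Q$, let $\widehat Q=Q$ in the large mode, and let $\widehat Q$ be the union of the blocks meeting $Q$ in the small mode. The six sets $\widehat Q$ are disjoint and have size at most $2n^{0.15}$. By Lemma~\ref{lem:forks} and \eqref{eq:par}, we can fix one of them and a system of $4k$ forks that avoids $\widehat Q$ and has no tip in $T$. The run will be drawn from $Q$.

\paragraph{Step 2: the levels.} Lemma~\ref{lem:parity} gives a set $W_J$ of at most $4k_J$ stems that splits $2k_J$ forks. Give these forks stems in $W_J$, keep $4k_{J-1}$ of them, and repeat. We obtain
$$W_1\subseteq\cdots\subseteq W_J,\qquad |W_j|\le4k_j,$$
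where $W_j$ splits at least $2k_j$ forks. For $j=1,\ldots,J$ in turn, assign to level $j$ exactly $k_j$ forks split by $W_j$ and not assigned before. This is possible because $k_1+\cdots+k_{j-1}\le k_j$. Put $W_0=\emptyset$ and $P_j=W_j\setminus(W_{j-1}\cup T)$.

\paragraph{Step 3: fillers and markers.} At least $n/2$ vertices lie outside $T$, $\widehat Q$ and the $4k$ forks. The vector $(\prt_{W_1},\ldots,\prt_{W_J})$ takes at most $2^J=k^{0.1}\le n^{0.05}$ values. So it is constant on a set $U$ of at least $n^{0.95}/2$ of these vertices.

Let $f$ be the power of two with $n^{0.8}\le f<2n^{0.8}$. Group the blocks $X$ meeting $U$ by $\lfloor\log|X\cap U|\rfloor$. For some power of two $b'$ there are $a$ blocks with $|X\cap U|\ge b'$, where
$$ab'\ge\frac{|U|}{2(\log n+1)}\ge f.$$
Let $b=\min(b',f)$, and take $b$ vertices of $U$ from each of $f/b$ such blocks. This gives a set $F$ of $f$ \emph{fillers} that meets every block in $0$ or $b$ vertices.

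From each fork of level $j$ take the tip on which $\prt_{W_j}$ differs from its value on $F$. These $k_j$ tips form the set $A_j$ of \emph{markers}. The sets $T,\widehat Q,F$ and all $P_j,A_j$ are pairwise disjoint.

\paragraph{Step 4: the messages.} Let $\mathcal G_0$ consist of the blocks meeting $T$, numbered from $1$ in order of first appearance in $v_1,\ldots,v_4,z$. For $1\le j\le J$, let $\mathcal G_j$ consist of the blocks that meet $P_j\cup A_j$ and are in no earlier group. Continue the numbering through $\mathcal G_1,\ldots,\mathcal G_J$, by nondecreasing size within each group. The number $N_j$ of blocks in $\mathcal G_0\cup\cdots\cup\mathcal G_j$ satisfies
$$N_j\le 5+|W_j|+k_1+\cdots+k_j\le6k_j\qquad(0\le j\le J).$$

For $1\le j\le J$, the message $d_j$ gives the following for each of the first $N_j$ blocks $X$: the numbers $|X\cap P_j|$ and $|X\cap A_j|$ in unary, a flag telling whether $X$ meets $F$, and a bit telling whether the list continues. Seven more bits give $W_j\cap T$, the value of $\prt_{W_j}$ on $F$, and whether $j=J$. This message is self-delimiting, and
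\begin{equation}\label{eq:dj}
|d_j|\le 5k_j+4N_j+7\le30k_j.
\end{equation}

The \emph{header} gives the number of the block of $z$, the integer $\log b$, and $d_1$. It has a self-delimiting encoding with $O(\log\log n)$ bits. Pad it to $g$ bits, put a $1$ in front, and read the result as an integer $\ell\in[2^g,2^{g+1})$. Choose any $R\subseteq Q$ with $|R|=\ell$.

The blocks not yet numbered form three more groups: $\mathcal G_F$, those meeting $F$; then $\mathcal G_R$, the others meeting $R$; and $\mathcal G_*$, the rest. Number them in this order, by nondecreasing size within each group. In the large mode $\mathcal G_R$ is empty. In the small mode it has one block for each vertex of $R$.

The last message $d_{J+1}$ gives $n$, $q$, the sizes of the first $N_{J-1}$ blocks, and the multiset of sizes in each of $\mathcal G_J,\mathcal G_F,\mathcal G_R,\mathcal G_*$. Since these groups are sorted, this determines the size of every numbered block. Each multiset is a partition of some $n'\le n$ into at most $q$ parts. We give $n'$ and the lexicographic rank of the partition, the latter in $\lceil\log p(n,q)\rceil$ bits. Every other integer is written in $20(g+1)\le2\log n$ bits. Thus
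$$|d_{J+1}|\le (N_{J-1}+6)\cdot2\log n+4(t\log n+1)\le\Big(\frac{12k}{1024}+13+4t\Big)\log n\le hk,$$
using $k\ge1024$ and $k\ge1000\,t$. For $j<J$, \eqref{eq:dj} gives $|d_{j+1}|\le30\cdot2^{10}k_j\le hk_j$. So for each $1\le j\le J$ we can pad $d_{j+1}$ and read it as $k_j$ digits in $\{0,\ldots,2^h-1\}$.

\paragraph{Step 5: the order.} Each of the sets $R,F,P_j,A_j$ is used in order of nondecreasing block number. The vertices arrive as follows.
\begin{enumerate}
\item The seed, then $R$, then $z$.
\item For $j=1,\ldots,J$: first $P_j$, and then, for each digit $x$ of $d_{j+1}$, the next $x$ unused fillers followed by the next marker of $A_j$.
\item All remaining vertices, by nondecreasing block number.
\end{enumerate}
By \eqref{eq:par} this uses at most $2k\cdot2^h\le n^{0.8}\le f$ fillers.

\paragraph{The algorithm.} The algorithm $\mathbf U$ starts with the opening rule, which places $S$ and $R$ correctly. It recognizes $z$ by its type. At that moment it knows $\ell$, hence $g=\lfloor\log\ell\rfloor$, $h$ and the header. So it places $z$ correctly and learns $b$ and $d_1$.

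\medskip
\noindent Claim. Suppose that at the start of level $j$ all vertices have been placed correctly and $\mathbf U$ has decoded $d_1,\ldots,d_j$. Then it places all vertices of level $j$ correctly and decodes $d_{j+1}$.

From $d_j$ it knows $|P_j|$, so it can identify these vertices as they arrive. After that all of $W_j=(W_j\cap T)\cup P_1\cup\cdots\cup P_j$ has arrived and been identified. So $\mathbf U$ computes $\prt_{W_j}$ of each new vertex and tells markers from fillers on arrival. The level ends with its $k_j$-th marker, and the numbers of fillers before the markers give $d_{j+1}$.

It remains to check that $\mathbf U$ knows which earlier vertices share a block with the new one. For vertices of $T$, $P_i$ and $A_i$ with $i\le j$, the messages and the sorted order give the block number. The $m$-th filler overall lies in the $\lceil m/b\rceil$-th block meeting $F$. If $d_j$ flags at least that many blocks, this gives its block number. If not, its block is numbered beyond $N_j$ and contains no revealed vertex other than the fillers with the same value of $\lceil m/b\rceil$. Finally, the vertices of $R$ lie with $v_2$ in the large mode, and in the small mode their blocks lie in $\widehat Q$ and contain no other revealed vertex. This proves the claim.

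\medskip
After level $J$ the algorithm knows the size of every numbered block and the number of blocks in every group. It also knows the number of each block it has opened, since the opened blocks of $\mathcal G_F$ and of $\mathcal G_R$ are initial segments of these groups, opened in order. It computes how many vertices each block still lacks and fills the blocks in order. The output is the target partition.

The description of $\mathbf U$ does not involve $G$, $n$ or $q$. Under other orders a message may be malformed or inconsistent with the input. In that case $\mathbf U$ puts the current and all later vertices with $v_1$. Any announced value of $n$ is below $2^{20(g+1)}\le(2\ell)^{20}$, and an integer partition can be recovered from its rank by the usual dynamic program. So each step takes time polynomial in the number of revealed vertices. This proves Theorem~\ref{thm:upper}. \qed

\begin{corollary}\label{cor:all}
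Let $G$ be a sufficiently large simple graph which has no twins, or whose degrees all lie between $1$ and $n-\sqrt n$. Then every partition of $G$ with at least two blocks is reachable for $\mathbf U$.
\end{corollary}

\begin{proof}
Without twins, $r=n-1$. Without isolated vertices, a twin class is a clique or an independent set with a common neighbor. Its size is then at most the maximum degree plus one, so $r\ge\sqrt n-1$. Both bounds exceed $10^8\,t(n,n)$ for large $n$.
\end{proof}

\subsection{A Bounded Number of Blocks}
One might hope to make the classification sensitive to the objective by limiting the time or memory of the algorithm. For fixed $q$ the next theorem rules this out on large graphs that are not close to uniform. Its condition on $r$ is again tight up to a constant factor: $p(n,q)=\Theta(n^{q-1})$, so Theorem~\ref{thm:lower} forces $r\ge q-1$ for large $n$.

\begin{theorem}\label{thm:finite}
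For every $q\ge2$ there are a constant $K$ and an online algorithm with at most $K$ states, which reads only the edges between the new vertex and the first $K$ vertices, such that the following holds. If $G$ is a simple graph with $n\ge K$ and $r(G)\ge24q+60$, then every partition of $G$ with $2$ to $q$ blocks is reachable.
\end{theorem}

\begin{proof}
Let $M$ be a constant depending only on $q$, specified below. A largest block has at least $n/q$ vertices. For large $n$, Step 1 in the large mode gives a seed $S$, a set $Q$ of $M$ vertices of one type in the block of $v_2$, and a vertex $z$ of another type. It also gives $2q$ forks that avoid $Q$ and have no tip in $T=S+z$. By Lemma~\ref{lem:parity}, a set $W$ of at most $2q$ stems splits $q$ of these forks.

So each value of $\prt_W$ is taken by at least $q$ vertices outside $T\cup Q\cup W$. Divide each of the two parity classes into exactly $q$ nonempty pieces, each contained in a block. List the $2q$ pieces with alternating parities.

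Number the blocks so that $v_1$ and $v_2$ lie in blocks $1$ and $2$. The \emph{schedule} consists of the positions of $W\cap T$ in $T$ and the block numbers of $z$, of the vertices of $W\setminus T$, and of the pieces. Let $M$ be the number of possible schedules, and let $\ell\in\{1,\ldots,M\}$ be the index of ours.

Reveal the seed, $\ell$ vertices of $Q$, then $z$, the other $M-\ell$ vertices of $Q$, the set $W\setminus T$, and the pieces. The algorithm reads the schedule from the length of the run. It detects the start of each further piece by a change of $\prt_W$. This needs only bounded counters and the edges to the first $M+2q+5$ vertices. On input not of this form it uses block $1$ from the point of failure on.
\end{proof}

\section{Best Orders for Vertex Subset Problems}\label{sec:subsets}
A vertex subset is a cut with named sides, unless it is empty or everything. So in the best order, two bits of advice select any subset of any nonuniform weighted graph. One bit says whether $v_1$ is in the subset. The other says whether to treat all vertices like $v_1$ or to run Algorithm~\ref{alg:cuts}.

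This does not conflict with the counterexample of \cite{BD} for $\mathsf{MinDom}$. There the algorithm has no advice and must output a dominating set under every order. Even under these requirements the loss is only an additive constant.

\begin{theorem}\label{thm:dom}
There is an online algorithm that outputs a dominating set under every order of every simple graph $G$, and outputs one of size at most $opt(G)+2$ under some order.
\end{theorem}

\begin{proof}
The algorithm accepts $v_1$. If $v_2$ is not adjacent to $v_1$, it accepts all vertices up to and including the first non-neighbor of $v_1$ that arrives after a neighbor of $v_1$. Apart from this, it accepts a vertex exactly when that vertex is not yet dominated. The output is always dominating, and it is optimal if $G$ has no edges.

Suppose some non-isolated vertex has at most one non-neighbor. Reveal it first and a neighbor second. Then at most two vertices are accepted.

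Otherwise take a minimum dominating set $D$ and a non-isolated $v_1\in D$. Then $|D|\ge2$. Adding at most two vertices to $D$ gives a set $D'$ that contains a neighbor and two non-neighbors of $v_1$. Reveal $v_1$, then all but one of its non-neighbors in $D'$, then its neighbors in $D'$, then the last non-neighbor, and then the rest of $G$. The output is $D'$.
\end{proof}

\noindent{\sc Remarks.} 1. The partition with one block cannot be added to Theorem~\ref{thm:upper}. To reach the natural cuts of both $K_{m,m}$ and its complement, an algorithm must place $v_2$ in the same way whether or not it is adjacent to $v_1$. It then misses either the partition with one block or the partition into singletons.

2. Our algorithms may violate side constraints, such as balance, under orders other than the intended one. For hereditary constraints this is easily repaired. Suppose each block must induce a graph in a hereditary class containing $K_1$. Follow $\mathbf U$ until it would violate the constraint, and put every vertex in a new block from then on. The output is always feasible, and no feasible reachable partition is lost.

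3. We have not classified the problems that a \emph{greedy} rule solves under its best order, where each vertex is placed so as to optimize the objective on the revealed graph. That question remains open here.

\end{document}
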